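\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tE}{\tilde{\mathrm{E}}}
\newcommand{\bE}{\bar{\mathrm{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\operatorname{TV}}

\title{\bfseries The size of robust weighted particle approximations
for the non-linear filtering problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-linear filter and its high order time discretisations are locally
Lipschitz functions of the observation path. We ask how many particles are
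needed to keep this property when the expectation over the signal is replaced
by a finite sum. We consider positively weighted particles, chosen before the
data arrive, whose log-weights are affine in the observation. The model has
smooth bounded coefficients, and the observed function of the signal has
non-zero quadratic variation. Polynomially many particles approximate the
unnormalised filter on smooth test functions with root mean square error
$\eps$. Suppose that the normalised approximation must also have a fixed,
sufficiently large Lipschitz constant in total variation on the ball of radius
$R$ in path space. We prove that the least number of particles is then
$\exp(\Theta(R\eps^{-1/7}))$ as $\eps\to0$. No ellipticity is required, and the
exponent does not depend on the dimensions. The upper bound rests on a
discretisation of order $7/2$ whose individual samples are continuous in the
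observation.
\end{abstract}

\section{Introduction}

Recorded data never follow a continuous time model exactly, so a filter should
depend continuously on the path that is fed into it. Clark~\cite{clark} and
Davis~\cite{davis} showed that the optimal filter has a version with this
property, known as the robust filter; see also~\cite{clarkcrisan}. Crisan,
Lobbe and Ortiz-Latorre~\cite{clo} proved that robustness survives time
discretisation. The schemes of arbitrary order $m$ from~\cite{co}, which extend
Picard's first order scheme~\cite{picard}, are accurate in mean square and are
also locally Lipschitz functions on path space. They left the implementation
open, and proposed the pathwise functional as a basis for machine learning.

These discretised functionals are still expectations over the signal. The most
direct implementation replaces the expectation by a finite sum, which is
prepared once and then evaluated on any observation path. This step can destroy
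robustness. For $m=2$, a sample of the log-likelihood integrates against the
observation a path which has infinite variation, unless its Brownian
coefficients vanish. It is then unbounded on the piecewise linear paths in any
ball. The same holds for $m>2$, since the further terms in~\cite{clo} are
bounded. We therefore ask:
\begin{quote}
\emph{How many particles does it take to be both accurate and robust?}
\end{quote}

We allow any finite sum with positive weights that are exponentials of affine
functions of the data. This covers Monte Carlo sampling of Picard's scheme,
cubature on Wiener space~\cite{lv}, and particles whose parameters have been
optimised or learned in advance. It does not cover filters that resample in
response to the data. Accuracy refers to the unnormalised filter. For smooth
bounded models in which the observed function of the signal has non-zero
quadratic variation, the answer is $\exp(\Theta(R\eps^{-1/7}))$, where $\eps$ is
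the error and $R$ is the radius on which a fixed, sufficiently large Lipschitz
constant is required.

The exponent arises as follows. Accuracy $\delta^{7/2}$ forces the particles to
reproduce the variance of the fluctuations on the time scale $\delta$, with
bounded kurtosis. Their paths then have mean variation at least of order
$\delta^{-1/2}$. A perturbation of the data of size $R$ can thus inflate a
single weight by $\exp(cR\delta^{-1/2})$, and only a comparable number of
particles can absorb this. The harder part is to show that paths of this
variation can attain order $7/2$.

We know of no earlier bounds for this problem. Exponential sample sizes are
familiar from the collapse of importance weights in high
dimension~\cite{bbl}. Here the dimension and the horizon are fixed, and the
particles need not be random. The closest result in spirit is the law of
robustness of Bubeck and Sellke~\cite{bs}, by which Lipschitz interpolation of
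noisy data requires more parameters, by a factor of the dimension. Our proofs
borrow several ideas. Moments of a Gaussian mixture are read off with Hermite
polynomials, as in the method of moments~\cite{wy}. Moment matching by compound
Poisson processes was used for weak approximation in~\cite{tankov,kot}. The
exchange of the noise in a multilinear polynomial is the device behind the
invariance principle of~\cite{moo}. Local errors are summed by Milstein's
argument~\cite{mt}.

Section~\ref{sec:prelim} sets out the model, the approximations and the
expansions that we use. Section~\ref{sec:main} states the main result,
Theorem~\ref{thm:main}, and Section~\ref{sec:proof} proves it.
Lemma~\ref{lem:rough} shows that accurate particles are rough, and
Lemma~\ref{lem:count} converts roughness into a lower bound on their number. In
Lemma~\ref{lem:J} we construct substitutes of bounded variation for the
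iterated It\^o integrals. After the a priori bounds of Lemma~\ref{lem:apriori},
we find the leading error of the resulting scheme in Lemma~\ref{lem:step} and
remove its mean in Lemma~\ref{lem:block}. Lemma~\ref{lem:global} gives order
$7/2$, and Theorem~\ref{thm:upper} completes the argument by sampling.

\section{Preliminaries}\label{sec:prelim}

\subsection{The filtering problem}

Consider the signal and observation processes
\[
X_t=X_0+\int_0^tf(X_s)\,ds+\int_0^t\sigma(X_s)\,dV_s,\qquad
Y_t=\int_0^th(X_s)\,ds+W_t,
\]
in $\R^{d_X}$ and $\R^{d_Y}$. The standard Brownian motions $V$ and $W$, of
dimensions $d_V$ and $d_Y$, and the initial state $X_0\sim\pi_0$ are
independent. By scaling we take the time horizon to be $1$. Our assumptions are
as follows.
\begin{enumerate}[label=(A\arabic*)]
\item The functions $f,\sigma,h$ are bounded with bounded derivatives of all
orders, and $\E|X_0|<\infty$.
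\item For some $i$ we have $\int_0^1\E|\sigma^\top\nabla h_i(X_s)|^2\,ds>0$.
\end{enumerate}
Assumption (A1) is in force throughout. We write $\|g\|_k$ for the largest
supremum norm of a partial derivative of $g$ of order at most $k$. The positive
constants $c,C$ may change from line to line. They depend only on the model and
on the indices of the norms involved, unless indicated otherwise.

Let $Z=\exp(\int_0^1\langle h(X_s),dY_s\rangle-\frac12\int_0^1|h(X_s)|^2ds)$ and
$d\tilde P=Z^{-1}dP$. Under $\tilde P$ the signal keeps its law and $Y$ is an
independent Brownian motion. The unnormalised filter is
$\rho(\varphi)=\tE[\varphi(X_1)Z\mid Y]$, and the filter is
$\pi(\varphi)=\rho(\varphi)/\rho(\one)$. The norm $\|\cdot\|_{L^2}$ refers to
$\tilde P$.

Let $\mathcal C$ be the space of continuous paths $y\colon[0,1]\to\R^{d_Y}$ with
$y_0=0$, with the supremum norm. Let $\cB_R$ be its closed ball of radius $R$
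about zero. For $y\in\mathcal C$ and $s\le u$ put
\begin{align*}
\Xi_{s,u}(y)&=\langle h(X_s),y_u-y_s\rangle
+\int_s^u\langle y_u-y_r,dh(X_r)\rangle-\frac12\int_s^u|h(X_r)|^2dr,\\
U_{s,u}g(x)&=\E\bigl[g(X_u)e^{\Xi_{s,u}(y)}\bigm|X_s=x\bigr].
\end{align*}
The Markov property gives $U_{s,u}U_{u,t}=U_{s,t}$. The robust representation
of the filter states that $G_\varphi(y)=\pi_0(U_{0,1}\varphi)$ satisfies
$\rho(\varphi)=G_\varphi(Y)$ almost surely, for bounded Borel $\varphi$; see
\cite{clarkcrisan} or \cite[Chapter~5]{bc}.

\subsection{Particle approximations of the filter}

A \emph{particle approximation} of size $N$ is a functional
\begin{equation}\label{eq:particles}
\hat G_\varphi(y)=\sum_{i=1}^Nw_i\,\varphi(x_i)\,e^{\mu_i(y)},\qquad
\mu_i(y)=\int_0^1\langle\eta_i(s),dy_s\rangle .
\end{equation}
Here the numbers $w_i>0$, the distinct points $x_i\in\R^{d_X}$ and the paths
$\eta_i$ of finite total variation $\TV(\eta_i)$ are deterministic and otherwise
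arbitrary. Thus $\mu_i$ can be any element of the dual space $\mathcal C^*$,
and its norm satisfies $\|\mu_i\|\le|\eta_i(1)|+\TV(\eta_i)$. The normalised
weights and the approximate filter are
\[
p_i(y)=\frac{w_ie^{\mu_i(y)}}{\hat G_\one(y)},\qquad
\hat\pi^y=\sum_{i=1}^Np_i(y)\,\delta_{x_i}.
\]

\subsection{Stochastic Taylor expansions}

Let $L^0$ be the generator of $X$, and let $L^r=\sum_k\sigma_{k,r}\partial_k$
for $1\le r\le d_V$. For $\alpha\in\{0,\dots,d_V\}^k$ put $|\alpha|=k$ and
$L^\alpha=L^{\alpha_1}\cdots L^{\alpha_k}$. The \emph{weight} $\|\alpha\|$ is
$k$ plus the number of zeros in $\alpha$. We use the sets
\[
\cM=\{\alpha:1\le\|\alpha\|\le8\},\qquad
\cW=\bigcup_{k=0}^8\{1,\dots,d_V\}^k .
\]
Start the signal at $x$, fix $\delta\le1$, and put
$B_s=\delta^{-1/2}V_{\delta s}$ and $B^0_s=s$. Let
\[
I_\alpha(s)=\int_{0<s_1<\dots<s_k\le s}
dB^{\alpha_1}_{s_1}\cdots dB^{\alpha_k}_{s_k}
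\]
be the iterated It\^o integrals. We write $|\cdot|_p$ for the $L^p$-norm with
respect to the noise of the signal, or of its substitute below, with $y$ fixed.

The It\^o--Taylor formula \cite[Theorem~5.5.1]{kp} for the set
$\cM\cup\{\emptyset\}$ has a remainder made of iterated integrals of weight at
least $9$ with bounded integrands. Hence, for $g\in C_b^\infty$ and
deterministic continuous $\phi$,
\begin{equation}\label{eq:ito}
\Bigl|\int_0^1\phi_s\,dg(X_{\delta s})-\sum_{\alpha\in\cM}
\delta^{\|\alpha\|/2}L^\alpha g(x)\int_0^1\phi_s\,dI_\alpha(s)\Bigr|_p
\le C_g\,\delta^{9/2}\|\phi\|_\infty .
\end{equation}

We also need the exponential form of the expansion~\cite{strichartz,castell}.
By the Chen--Strichartz formula, the logarithm of the Stratonovich--Taylor
series of $X$ is a series of vector fields. Its coefficients of weight $k$ are
linear combinations of iterated Stratonovich integrals of weight $k$, and
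therefore of It\^o integrals of that weight. Up to weight $8$ it thus equals
$\sum_{\cM}\delta^{\|\alpha\|/2}I_\alpha(1)A_\alpha$, with $C_b^\infty$ vector
fields $A_\alpha$, where
\[
A_{(r)}=L^r,\qquad A_{(r,q)}=\tfrac12[L^r,L^q]\qquad(1\le r,q\le d_V).
\]
Fix a smooth compactly supported function $\vartheta$ on $\R^{\cM}$ which equals
one near zero. Let $\Phi(\cdot,l)$ be the time one flow of
$\vartheta(l)\sum_\alpha l_\alpha A_\alpha$. Then $\Phi(x,l)-x$ is of class
$C_b^\infty$ in $(x,l)$, and
\begin{equation}\label{eq:flow}
|X_\delta-\Phi(x,l(I))|_p\le C\delta^{9/2},\qquad
l(I)=\bigl(\delta^{\|\alpha\|/2}I_\alpha(1)\bigr)_{\alpha\in\cM}.
\end{equation}
Indeed, the two Taylor expansions agree up to weight $8$, both remainders have
the stated size uniformly in $x$, and the probability that
$\vartheta(l(I))\ne1$ decays faster than any power of $\delta$.

\section{The size of robust particle approximations}\label{sec:main}

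We quantify the two properties that \cite{co,clo} establish for the discretised
filter. A particle approximation is \emph{$\eps$-accurate} if
\[
\|\hat G_\varphi(Y)-\rho(\varphi)\|_{L^2}\le\eps\|\varphi\|_{16}
\qquad\text{for all }\varphi\in C_b^{16}.
\]
This implies $\E|\hat\pi^Y(\varphi)-\pi(\varphi)|\le2\eps\|\varphi\|_{16}$,
since $\rho(\one)$ is the density of the law of $Y$ under $P$. The
approximation is \emph{$(R,\lambda)$-robust} if
\[
\|\hat\pi^y-\hat\pi^{y'}\|_{\mathrm{TV}}=\sum_i|p_i(y)-p_i(y')|
\le\lambda\|y-y'\|_\infty\qquad\text{for all }y,y'\in\cB_R .
\]
Let $N(\eps,R,\lambda)$ be the least size of a particle approximation with both
properties, or $\infty$ if there is none.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}. There are constants $0<c<C$, depending
only on the model, and for every $R>0$ there is a number $\lambda_R$, such that
for all $\lambda\ge\lambda_R$,
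\[
cR\le\liminf_{\eps\downarrow0}\eps^{1/7}\log N(\eps,R,\lambda)
\le\limsup_{\eps\downarrow0}\eps^{1/7}\log N(\eps,R,\lambda)\le CR .
\]
The same holds if robustness is replaced by the local bound
$\sup_{\cB_R}\hat G_\one\le\lambda$. In both cases the lower bound holds for
every $\lambda>0$ and uses accuracy only for $\varphi=\one$.
\end{theorem}

The estimates behind the theorem also determine, up to a logarithm, the best
Lipschitz constant available with polynomially many particles.

\begin{corollary}\label{cor:poly}
Assume \textup{(A1)} and \textup{(A2)}. Fix $R>0$ and $k\ge5d_X+3$. For small
$\eps$ there are $\eps$-accurate particle approximations of size at most
$\eps^{-k}$. The infimum $\lambda^*$ of those $\lambda$ for which one of them is
$(R,\lambda)$-robust satisfies
\[
\frac{c\,\eps^{-1/7}}{\sqrt{k\log(1/\eps)}}\le\lambda^*\le C\eps^{-1/7}.
\]
\end{corollary}

\begin{remark}
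Assumption (A2) is necessary. If it fails, then $h(X)$ is Lipschitz in time with
a deterministic constant. Every finite sample of exact likelihoods is then
$(R,C)$-robust for all $R$, and Step~2 in the proof of Theorem~\ref{thm:upper}
gives accuracy with polynomially many particles.
\end{remark}

\begin{remark}
The proof of Lemma~\ref{lem:rough} applies to positive mixtures as well as to
finite sums. Under (A2), a discretisation
$\E[\varphi(\hat X)e^{\kappa+\mu(y)}]$ with $\|\mu\|\le C\delta^{-1/2}$ almost
surely therefore has mean square order at most $7/2$ in $\delta$. The functional
$G^\flat$ constructed in Subsection~\ref{sec:sampling} attains this order.
\end{remark}

\begin{remark}
The lower bound uses the positivity of the $w_i$, the
form~\eqref{eq:particles}, and the accuracy of the normalising constant. We make
no claim about signed weights, about resampling, or about approximations that
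are accurate only after normalisation.
\end{remark}

\section{Proof of the bounds on the size}\label{sec:proof}

\subsection{The lower bound}

In this subsection we assume (A2), say with $i=1$, and write $(\cdot,\cdot)$ for
the inner product of $L^2([0,1];\R^{d_Y})$. Let $\hat G$ be $\eps$-accurate with
$\eps\le1/2$, and put
\[
a_i=w_ie^{(\eta_i,\eta_i)/2},\qquad a=\sum_ia_i=\tE\,\hat G_\one(Y).
\]
Since $\tE\rho(\one)=1$, we have $|a-1|\le\eps$. Let $\iota$ be a random index
with law $(a_i/a)_i$.

\begin{lemma}\label{lem:rough}
There is $\eps_0>0$, depending only on the model, such that for $\eps\le\eps_0$
and all $\nu\in\mathcal C^*$ we have $\E\|\mu_\iota-\nu\|\ge c\,\eps^{-1/7}$.
\end{lemma}

\begin{proof}
Let $n=\lfloor\eps^{-2/7}\rfloor$. For $0\le j<n$, let $e_j$ equal $\sqrt n$ on
the first half of $[j/n,(j+1)/n)$, $-\sqrt n$ on the second half, and zero
elsewhere. Its primitive $\psi_j$ is a tent of height $1/(2\sqrt n)$. We regard
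both as functions in the first coordinate of $\R^{d_Y}$. Put
\[
\zeta_j=n\,(h(X),e_j)=-n\int_0^1\psi_j(s)\,dh_1(X_s),\qquad
z_j=n\,(\eta_\iota,e_j)=n\,\mu_\iota(\psi_j).
\]
The drift part of $\zeta_j$ is bounded by $Cn^{-1/2}$, and its martingale part
has bounded quadratic variation. The function $n\sum_j\psi_j^2$ is bounded by
$1/4$ and has period $1/n$ and mean $1/12$. Therefore
\begin{equation}\label{eq:zeta}
|\E\zeta_j|\le Cn^{-1/2},\quad \E\zeta_j^4\le C,\quad
\frac1n\sum_j\E\zeta_j^2\to
\frac1{12}\int_0^1\E|\sigma^\top\nabla h_1(X_s)|^2ds>0 .
\end{equation}

Let $\mathrm{He}_k$ be the monic Hermite polynomials and
$S_{j,k}=\mathrm{He}_k(\int\langle e_j,dY\rangle)$. For $k\ge1$ the variables
$S_{j,k}/\sqrt{k!}$ are orthonormal under $\tilde P$. The mean of
$\mathrm{He}_k$ under $N(m,1)$ is $m^k$, so the Cameron--Martin formula gives
\[
\tE[\hat G_\one(Y)S_{j,k}]=a\,n^{-k}\E z_j^k,\qquad
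\tE[\rho(\one)S_{j,k}]=n^{-k}\E\zeta_j^k .
\]
By Bessel's inequality,
\[
\Bigl(\sum_j|a\,\E z_j^k-\E\zeta_j^k|^2\Bigr)^{1/2}
\le\sqrt{k!}\,n^k\eps\le\sqrt{k!}\,n^{k-7/2}.
\]
We use this for $k=1,2,4$, together with \eqref{eq:zeta} and the
Cauchy--Schwarz inequality. For small $\eps$ we obtain
\[
\max_j|\E z_j|\le Cn^{-1/2},\qquad
\frac1n\sum_j\E z_j^2\ge c,\qquad \frac1n\sum_j\E z_j^4\le C .
\]
Let $(\iota',z')$ be an independent copy of $(\iota,z)$, and let $D=z_j-z_j'$
with $j$ chosen uniformly and independently. Then $\E D^2\ge c$ and
$\E D^4\le C$. H\"older's inequality gives
$\E|D|\ge(\E D^2)^{3/2}(\E D^4)^{-1/2}\ge c$. Every path
$2\sqrt n\sum_j\pm\psi_j$ lies in $\cB_1$, so
\[
2\,\E\|\mu_\iota-\nu\|\ge\E\|\mu_\iota-\mu_{\iota'}\|
\ge2\sqrt n\,\E|D|\ge c\,\eps^{-1/7}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
Let $\eps\le\eps_0$ and $R,\lambda>0$.
\begin{enumerate}[label=\roman*)]
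\item If $\hat G_\one\le Me^{\nu}$ on $\cB_R$ for some $\nu\in\mathcal C^*$,
then $\log N\ge cR\eps^{-1/7}-\frac12\log M-C$.
\item If $\hat G$ is $(R,\lambda)$-robust, then
$\log N\ge cR\eps^{-1/7}-3\lambda^2R^2-C$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Each term of $\hat G_\one$ is bounded by the whole sum. Hence
\[
w_ie^{R\|\mu_i-\nu\|}\le M,\qquad
w_ie^{(\eta_i,\eta_i)}=\|w_ie^{\mu_i(Y)}\|_{L^2}
\le\|\rho(\one)\|_{L^2}+\eps\le C .
\]
The geometric mean of these bounds is
$a_ie^{R\|\mu_i-\nu\|/2}\le C\sqrt M$. Summing over $i$ and applying Jensen's
inequality, we get $\exp(\frac R2\E\|\mu_\iota-\nu\|)\le CN\sqrt M$. Now use
Lemma~\ref{lem:rough}.

ii) Fix $y\in\cB_R$, and put $b=\lambda R$ and $\phi(r)=\log\hat G_\one(ry)$ for
$r\in[0,1]$. Robustness gives
\[
\sum_ip_i(ry)\,|\mu_i(y)-\phi'(r)|
=\sum_i\Bigl|\frac{d}{dr}p_i(ry)\Bigr|\le b .
\]
If $|r-r'|\le1/b$, the numbers $m_i=\min\{p_i(ry),p_i(r'y)\}$ have sum at least
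$1/2$. Consequently
\[
\tfrac12|\phi'(r)-\phi'(r')|
\le\sum_im_i\bigl(|\mu_i(y)-\phi'(r)|+|\mu_i(y)-\phi'(r')|\bigr)\le2b .
\]
It follows that $\phi(1)\le\phi(0)+\phi'(0)+4b(1+b)$. Here
$e^{\phi(0)}\le a\le2$, and $\phi'(0)=\nu(y)$ with $\nu=\sum_ip_i(0)\mu_i$. So
i) applies with $M=2e^{4b(1+b)}$. Finally, $2b(1+b)\le3b^2+1$.
\end{proof}

This proves the lower bounds of Theorem~\ref{thm:main}. An
$(R,\lambda)$-robust approximation is also robust on smaller balls. Applying
ii) with the radius $\min\{R,c\eps^{-1/7}/(6\lambda^2)\}$ gives
\[
\log N\ge c\min\{R\eps^{-1/7},\lambda^{-2}\eps^{-2/7}\}-C,
\]
which proves the lower bound of Corollary~\ref{cor:poly}.

\subsection{A discretisation of order $7/2$}

We first replace the iterated integrals by processes of bounded variation. The
replacement preserves three moments conditionally on the Brownian increment.

\begin{lemma}\label{lem:J}
There are a standard Gaussian vector $\xi\in\R^{d_V}$ and processes
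$J=(J_\alpha)_{\alpha\in\cM}$ on $[0,1]$ with the following properties.
\begin{enumerate}[label=\roman*)]
\item The variable $\Lambda=1+\sum_\alpha\TV(J_\alpha)$ has moments of all
orders.
\item For $k\le3$, $\alpha^1,\dots,\alpha^k\in\cM$, $s_1,\dots,s_k\in[0,1]$ and
Borel $\phi$ of polynomial growth,
\[
\E\Bigl[\phi(\xi)\prod_{i=1}^kJ_{\alpha^i}(s_i)\Bigr]
=\E\Bigl[\phi(B_1)\prod_{i=1}^kI_{\alpha^i}(s_i)\Bigr].
\]
\item Almost surely $J_\alpha(0)=0$, $J_{(0)}(1)=1$, and $J_{(r)}(1)=\xi^r$ for
$r\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Realise $B$ as $B_s=B'_s+s(\xi-B'_1)$, where $B'$ is a Brownian motion
independent of $\xi$. Let $I'_\beta(s,u)$ be the iterated It\^o integrals over
$(s,u]$ of $B'$ augmented by time, with $I'_\emptyset=1$. Iterated integrals are
limits of iterated sums over strictly increasing cells of a partition.
Substituting into these sums shows that $I_\alpha(s)$ is a linear combination of
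the $I'_\beta(0,s)$, with coefficients that are polynomials in $\xi-B'_1$.
Write $B'_1=B'_s+(B'_1-B'_s)$. By It\^o's formula, a product of iterated
integrals over one interval is a linear combination of such integrals with
constant coefficients. We obtain a finite sum
\[
I_\alpha(s)=\sum_{\beta,\gamma}q_{\alpha\beta\gamma}(\xi)\,
I'_\beta(0,s)\,I'_\gamma(s,1),
\]
where the polynomials $q_{\alpha\beta\gamma}$ do not depend on $s$.

Let $Q$ be a compound Poisson process of rate one, independent of $\xi$, with
jumps uniform on $\{-1,1\}^{d_V}$. Put $Q^0_s=s$. Let $Q_\beta(s,u)$ be the mass
of $\{s<s_1<\dots<s_k\le u\}$ under the signed measure
$dQ^{\beta_1}\otimes\dots\otimes dQ^{\beta_k}$, and let $Q_\emptyset=1$. Define
\[
J_\alpha(s)=\sum_{\beta,\gamma}q_{\alpha\beta\gamma}(\xi)\,
Q_\beta(0,s)\,Q_\gamma(s,1).
\]
If $Q$ has $\mathcal N$ jumps on $[0,1]$, then $Q_\beta(0,\cdot)$ and
$Q_\beta(\cdot,1)$ have supremum norm and variation at most
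$(1+\mathcal N)^{|\beta|}$. This proves i).

For ii), condition on $\xi$ and take a partition containing $s_1,\dots,s_k$.
In both displays, replace all iterated integrals by iterated sums. Each of the
$k$ factors becomes a polynomial in the increments of $B'$, or the same
polynomial in the increments of $Q$. This polynomial is affine in the increment
over each cell. The product of the factors therefore has degree at most three
in each increment. Both processes have independent increments, and over a cell
of length $u$ both have mean zero, covariance $u\,\mathrm{Id}$ and vanishing
third moments. So the two expectations agree. As the mesh tends to zero, the
iterated sums converge in every $L^p$. For $Q$ this follows by dominated
convergence from the bound above. This proves ii).

Each identity in iii) holds for $(B_1,I)$. It carries over to $(\xi,J)$ because,
by ii), the difference of its two sides has second moment zero.
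\end{proof}

Let $\delta=1/n$ and $t_j=j\delta$. As in~\cite{clo}, we augment the sensor and
the data by setting $\mathbf h=(-\frac12|h|^2,h)$ and $\mathbf y_s=(s,y_s)$.
Take independent copies $(\xi_j,J^j,\Lambda_j)$ of the objects in
Lemma~\ref{lem:J}, and an independent $\hat X_0\sim\pi_0$. Let $\chi_j$ be the
indicator of $\{\Lambda_j\le\delta^{-1/2}\}$, and define
\begin{align*}
\hat X_{j+1}&=\Phi(\hat X_j,l(J^j)),\\
H_j(s)&=\mathbf h(\hat X_j)+\chi_j\sum_{\alpha\in\cM}
\delta^{\|\alpha\|/2}L^\alpha\mathbf h(\hat X_j)J^j_\alpha(s),\\
\hat\Xi_j(y)&=\int_0^1\langle H_j(s),d\mathbf y_{t_j+\delta s}\rangle .
\end{align*}
The truncation $\chi_j$ does not involve $y$, so $\hat\Xi_j$ is affine in $y$.
By construction,
\begin{equation}\label{eq:H}
\|H_j\|_\infty\le C,\qquad
\TV(H_j)+|\hat X_{j+1}-\hat X_j|\le C\sqrt\delta\,\Lambda_j .
\end{equation}
We shall compare the operators
\[
\hat U_jg(x)=\E\bigl[g(\hat X_{j+1})e^{\hat\Xi_j(y)}\bigm|\hat X_j=x\bigr]
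\qquad\text{and}\qquad U_j=U_{t_j,t_{j+1}}.
\]

\begin{lemma}\label{lem:apriori}
Let $\varpi$ be the oscillation of $y$ on $[s,u]$. For every $k\ge0$,
\begin{align*}
\|U_{s,u}g\|_k&\le Ce^{C\varpi+C(u-s)\varpi^2}\|g\|_k,\\
\|U_{s,u}g-g\|_k&\le C(\sqrt{u-s}+\varpi)\,e^{C\varpi+C(u-s)\varpi^2}\|g\|_{k+1}.
\end{align*}
For $y=Y$ we have $\sup_s\tE\|U_{s,1}g\|_k^2\le C\|g\|_k^2$.
\end{lemma}

\begin{proof}
Start the signal from $x$ at time $s$. By the standard estimates for stochastic
flows~\cite{kunita}, $X_r-x$ and all its derivatives in $x$ have $L^p$-norm at
most $C\sqrt{r-s}$. By the Burkholder inequality, $\Xi_{s,u}(y)$ and its
derivatives in $x$ then have $L^p$-norm at most $C(\varpi+u-s)$. The martingale
part of $\Xi_{s,u}(y)$ has quadratic variation at most $C(u-s)\varpi^2$, and the
rest is bounded by $C(1+\varpi)$. Hence $e^{|\Xi_{s,u}(y)|}$ has $L^p$-norm at
most $Ce^{C\varpi+C(u-s)\varpi^2}$. The first two bounds follow by
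differentiating under the expectation and using H\"older's inequality.

For the last bound, choose $\tau>0$ so small that
$\tE e^{2C\varpi+2C\tau\varpi^2}<\infty$ when $\varpi$ is the oscillation of $Y$
on an interval of length $\tau$. Split $[s,1]$ into at most $1+1/\tau$ intervals
of length at most $\tau$. Apply the first bound on each, and use the
independence of the increments of $Y$.
\end{proof}

In the next two lemmas we work on a fixed number of consecutive steps. We put
$\omega=1+\delta^{-1/2}\varpi$, where $\varpi$ is the oscillation of $y$ over
these steps. The symbol $O_k(b)$ denotes a function of $x$ whose norm
$\|\cdot\|_k$ is at most
\[
Cb\,\exp\bigl(C\sqrt\delta\,\omega+C\delta^2\omega^2\bigr).
\]
Powers of $\sqrt\delta\,\omega$ can be absorbed into the exponential. We also
put $v^j_s=\delta^{-1/2}(y_{t_{j+1}}-y_{t_j+\delta s})$ for $s\in[0,1]$.

\begin{lemma}\label{lem:step}
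There are continuous functions $c_\beta(x,v)$, $\beta\in\cW$, independent of
$\delta$ and $j$, such that $\|c_\beta(\cdot,v)\|_1\le C(1+\|v\|_\infty)^4$ and
\[
\hat U_jg-U_jg=\delta^4\sum_{\beta\in\cW}c_\beta(\cdot,v^j)L^\beta g
+O_0\bigl(\delta^{9/2}\omega^5\|g\|_8\bigr).
\]
\end{lemma}

\begin{proof}
Fix $x$, let $\|g\|_8\le1$, and drop the index $j$ from the noise. Put
$\phi_s=\mathbf y_{t_{j+1}}-\mathbf y_{t_j+\delta s}$, so that
$\|\phi\|_\infty\le\sqrt\delta\,\omega$. Define
\[
b=\langle\mathbf h(x),\phi_0\rangle,\qquad
\Theta(J)=\sum_{\alpha\in\cM}\delta^{\|\alpha\|/2}
\int_0^1\langle L^\alpha\mathbf h(x),\phi_s\rangle\,dJ_\alpha(s).
\]
After integration by parts, the exponent in $\hat U_j$ is $b+\chi\Theta(J)$. The
exponent in $U_j$ is $b+\Theta^*$, where
$\Theta^*=\int_0^1\langle\phi_s,d\mathbf h(X_{t_j+\delta s})\rangle$. By
\eqref{eq:ito} and Lemma~\ref{lem:J}\,i),
\begin{equation}\label{eq:theta}
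|\Theta^*-\Theta(I)|_p+|\chi\Theta(J)-\Theta(J)|_p\le C\delta^5\omega .
\end{equation}
Moreover $|\chi\Theta(J)|\le C\sqrt\delta\,\omega$, and
$\E e^{2|\Theta^*|}=O_0(1)$ as in the proof of Lemma~\ref{lem:apriori}.

Split $l(J)=l^0(\xi)+l^1(J)$, where $l^0$ contains the coordinates with
$|\alpha|=1$. These depend only on $\xi$, by Lemma~\ref{lem:J}\,iii). Put
$\Delta(J)=(l^1(J),\Theta(J))$. Then
\begin{equation}\label{eq:Delta}
|\Delta(J)|_p\le C\delta\omega,\qquad
|\Delta(J)-\delta\Delta_0(J)|_p\le C\delta^{3/2}\omega .
\end{equation}
Here the only non-zero coordinates of $\Delta_0(J)$ are $J_{(r,q)}(1)$, in the
positions $(r,q)$ with $r,q\ge1$, and, in the last position,
\[
\theta(J)=\sum_{r\ge1}\int_0^1\langle L^rh(x),v^j_s\rangle\,dJ_{(r)}(s).
\]
The same statements hold with $(B_1,I)$ in place of $(\xi,J)$.

The function $\Psi(l,\theta)=g(\Phi(x,l))e^\theta$ and its derivatives up to
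order five are bounded by $Ce^\theta$. Let $\mathcal T_\xi$ be its Taylor
polynomial of degree four at $(l^0(\xi),0)$, as a function of the increment.
We replace the signal at the end of the step by $\Phi(x,l(I))$, using
\eqref{eq:flow}. We then apply Taylor's formula, and use \eqref{eq:theta} inside
the polynomial. With \eqref{eq:Delta} this gives
\[
e^{-b}(\hat U_jg-U_jg)(x)
=\E\,\mathcal T_\xi(\Delta(J))-\E\,\mathcal T_{B_1}(\Delta(I))
+O_0(\delta^{9/2}\omega^5).
\]
Each coordinate of $\Delta(J)$ is an $L^p$-limit of deterministic linear
combinations of values of $J$, namely Riemann sums. The same combinations of
values of $I$ converge to $\Delta(I)$. By Lemma~\ref{lem:J}\,ii), all terms of
degree at most three therefore cancel.

In the terms of degree four, we move the base point to the origin and replace
$\Delta$ by $\delta\Delta_0$. We also replace $e^b$ by $1$. Each change costs
$O_0(\delta^{9/2}\omega^5)$. Put
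$A(J)=\frac12\sum_{r,q\ge1}J_{(r,q)}(1)[L^r,L^q]$. For small $u$ we have
$\Psi(u\Delta_0(J))=e^{u\theta(J)}g(\exp(uA(J))x)$. What remains is thus
\[
\frac{\delta^4}{24}\sum_{k=0}^4\binom4k\Bigl(
\E\bigl[\theta(J)^{4-k}\,(A(J)^kg)(x)\bigr]
-\E\bigl[\theta(I)^{4-k}\,(A(I)^kg)(x)\bigr]\Bigr).
\]
The operators $A(J)^k$ and $A(I)^k$ are combinations of the $L^\beta$ with
$\beta\in\cW$ and $|\beta|=2k$. Collecting coefficients defines the $c_\beta$.
They depend on $(x,v)$ only through $\theta$, which gives their continuity and
the stated bound.
\end{proof}

Summing these errors over $n$ steps would give order three. To gain another half
order we remove their mean, while keeping the weights positive. For $y=Y$, the
law of $v^j$ under $\tilde P$ depends on neither $j$ nor $\delta$. Hence
\[
\bar c_\beta(x)=\tE\,c_\beta(x,v^j)
\]
is a bounded function that depends only on the model.

Let $n$ be a multiple of $8K$, where the integer $K$ is chosen below. Divide the
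steps into \emph{blocks} of $8K$ steps, and each block into eight consecutive
\emph{groups} of $K$ steps. For a block that starts at the point $x$, put
\[
\varsigma_i^r=\sqrt{\frac\pi2}\,\operatorname{sgn}
\sum_{j\in\text{group }i}\xi_j^r,\qquad
\varrho=1-8K\delta^4\sum_{\beta\in\cW\setminus\{\emptyset\}}
(K\delta)^{-|\beta|/2}\,\bar c_\beta(x)\prod_{i=1}^{|\beta|}\varsigma_i^{\beta_i}.
\]
Then $\E\varrho=1$. Since $K\delta\le1$ and $|\beta|\le8$, we have
$|\varrho-1|\le CK^{-3}$ with $C$ independent of $K$ and $\delta$. We now fix
$K$, depending only on the model, so that $|\varrho-1|\le1/2$.

The \emph{corrected scheme} is defined block by block. Given the past, the noise
of a block is drawn with density $\varrho$ relative to its original law, and
$-8K\delta^4\bar c_\emptyset(x)$ is added to the exponent $\sum_j\hat\Xi_j(y)$.
We write $\bar P$ and $\bE$ for the resulting law and expectation. Let
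$\hat{\mathbf U}_k$ be the positive operator of the corrected scheme over the
$k$-th block. Let $\mathbf U_k$ be the exact operator over that block, and put
$\mathbf D_k=\hat{\mathbf U}_k-\mathbf U_k$.

\begin{lemma}\label{lem:block}
With $j$ running through the $k$-th block,
\[
\mathbf D_kg=\delta^4\sum_j\sum_{\beta\in\cW}
\bigl(c_\beta(\cdot,v^j)-\bar c_\beta\bigr)L^\beta g
+O_0\bigl(\delta^{9/2}\omega^5\|g\|_{16}\bigr).
\]
\end{lemma}

\begin{proof}
It suffices to treat the first block. Run the uncorrected scheme through
group $i$ from a point $x$. Let $\hat X$ be the final position, let $\hat\Xi$ be
the sum of the exponents, and let $\Lambda_*$ be the sum of the $\Lambda_j$. Put
\[
T_ig(x)=\E[g(\hat X)e^{\hat\Xi}],\qquad
T_i^rg(x)=(K\delta)^{-1/2}\,\E[\varsigma_i^r\,g(\hat X)e^{\hat\Xi}].
\]
By the definition of $\varrho$ and the independence of the groups,
\begin{equation}\label{eq:blockop}
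e^{8K\delta^4\bar c_\emptyset}\,\hat{\mathbf U}_0g
=\hat U_0\cdots\hat U_{8K-1}g
-8K\delta^4\sum_{\beta\ne\emptyset}\bar c_\beta\,
T_1^{\beta_1}\cdots T_{|\beta|}^{\beta_{|\beta|}}T_{|\beta|+1}\cdots T_8g .
\end{equation}

The displacement $\hat X-x$ is a $C_b^\infty$ function of $x$ and of the vectors
$l(J^j)$. Taylor's formula in these vectors gives, for every $m\ge0$,
\begin{gather*}
\|g(\hat X)\|_m\le C\|g\|_m,\qquad
\|g(\hat X)-g\|_m\le C\sqrt\delta\,\Lambda_*\|g\|_{m+1},\\
\Bigl\|g(\hat X)-g-\sqrt\delta\sum_{j,r}\xi_j^rL^rg\Bigr\|_m
\le C\delta\Lambda_*^2\|g\|_{m+2}.
\end{gather*}
Let $b(x)$ be the inner product of $\mathbf h(x)$ with the increment of
$\mathbf y$ over the group. This function is deterministic. The integration by
parts used in Lemma~\ref{lem:step} gives
\[
\|\hat\Xi\|_m+\|b\|_m\le C\sqrt\delta\,\omega,\qquad
\|\hat\Xi-b\|_m\le C\delta\omega\Lambda_* .
\]
We also have $\E\varsigma_i^r=0$, and $\E[\varsigma_i^r\sum_j\xi_j^q]$ equals
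$\sqrt K$ for $q=r$ and zero otherwise. Therefore
\begin{equation}\label{eq:T}
T_ig=g+O_m(\sqrt\delta\,\omega\|g\|_{m+1}),\qquad
T_i^rg=L^rg+O_m(\sqrt\delta\,\omega\|g\|_{m+2}).
\end{equation}
The first estimate holds, with the same proof, for any product of at most $8K$
consecutive operators $\hat U_j$. Applying \eqref{eq:T} eight times shows that
the product indexed by $\beta$ in \eqref{eq:blockop} equals
$L^\beta g+O_0(\sqrt\delta\,\omega\|g\|_{16})$.

For the first term of \eqref{eq:blockop}, write
\[
\hat U_0\cdots\hat U_{8K-1}g-\mathbf U_0g
=\sum_j\hat U_0\cdots\hat U_{j-1}(\hat U_j-U_j)U_{t_{j+1},t_{8K}}g .
\]
By Lemma~\ref{lem:apriori},
$U_{t_{j+1},t_{8K}}g=g+O_8(\sqrt\delta\,\omega\|g\|_9)$. By
Lemma~\ref{lem:step}, applying $\hat U_j-U_j$ to this function gives
$\delta^4F_j+O_0(\delta^{9/2}\omega^5\|g\|_9)$, where
\[
F_j=\sum_\beta c_\beta(\cdot,v^j)L^\beta g,\qquad
\|F_j\|_1\le C\omega^4\|g\|_9 .
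\]
The operator $\hat U_0\cdots\hat U_{j-1}$ has norm at most
$e^{C\sqrt\delta\omega}$ on bounded functions, and it changes $F_j$ by
$O_0(\sqrt\delta\,\omega^5\|g\|_9)$. Hence
\[
\hat U_0\cdots\hat U_{8K-1}g=\mathbf U_0g+\delta^4\sum_jF_j
+O_0(\delta^{9/2}\omega^5\|g\|_9).
\]
Finally, the right-hand side of \eqref{eq:blockop} is
$g+O_0(\sqrt\delta\,\omega\|g\|_{16})$. Multiplying it by
$e^{-8K\delta^4\bar c_\emptyset}$ thus adds the term
$-8K\delta^4\bar c_\emptyset g$, up to an error of the allowed size.
\end{proof}

Write the total exponent of the corrected scheme as $\kappa+\mu(y)$, where
$\mu(y)=\int_0^1\langle\eta,dy\rangle$. By \eqref{eq:H},
\begin{equation}\label{eq:eta}
|\kappa|+\|\eta\|_\infty\le C,\qquad
\TV(\eta)+|\hat X_n-\hat X_0|\le C\sqrt\delta\sum_{j<n}\Lambda_j .
\end{equation}

\begin{lemma}\label{lem:global}
Let $\bar G_\varphi(y)=\bE[\varphi(\hat X_n)e^{\kappa+\mu(y)}]$. For all
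sufficiently large multiples $n$ of $8K$,
\[
\|\bar G_\varphi(Y)-\rho(\varphi)\|_{L^2}\le Cn^{-7/2}\|\varphi\|_{16}.
\]
For every $R$ we have $\sup_{\cB_R}\bar G_\one\le M_R$, with $M_R$ independent
of $n$.
\end{lemma}

\begin{proof}
Take $y=Y$ and $\|\varphi\|_{16}\le1$. On a block, $\omega$ has Gaussian tails
and its law does not depend on $\delta$. For small $\delta$ and deterministic
$g$, Lemma~\ref{lem:block} therefore gives
\begin{equation}\label{eq:local}
|\tE\,\mathbf D_kg(x)|\le C\delta^{9/2}\|g\|_{16},\qquad
\|\mathbf D_kg(x)\|_{L^2}\le C\delta^4\|g\|_{16}.
\end{equation}
Let $u_k$ and $\hat u_k$ be the results of applying to $\varphi$ the exact and
the corrected operators of all blocks from the $k$-th onwards. Put
$d_k=\hat u_k-u_k$ and $r_k=\sup_x\|d_k(x)\|_{L^2}$. Then
\[
d_k=\hat{\mathbf U}_kd_{k+1}+\mathbf D_ku_{k+1}.
\]
The pair $(d_{k+1},u_{k+1})$ is independent of the increments of $Y$ on
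block $k$. Also $\tE\|u_{k+1}\|_{16}^2\le C$, by Lemma~\ref{lem:apriori}.

Write $\hat{\mathbf U}_kg(x)=\bE_x[g(\hat X)\mathcal Z]$, where $\hat X$ is the
position at the end of the block and $\mathcal Z$ is the weight of the block.
Put $\mathbf Pg(x)=\bE_xg(\hat X)$. The law of the chain does not depend on $Y$.
For each realisation of the chain, \eqref{eq:H} gives
$\tE\mathcal Z^2\le1+C\delta$ and $\tE(\mathcal Z-1)^2\le C\delta$. By Jensen's
inequality and independence,
\[
\|\hat{\mathbf U}_kd_{k+1}(x)\|_{L^2}^2\le(1+C\delta)r_{k+1}^2,\qquad
\|(\hat{\mathbf U}_k-\mathbf P)d_{k+1}(x)\|_{L^2}\le C\sqrt\delta\,r_{k+1}.
\]
In the cross term of $\tE d_k(x)^2$, split $\hat{\mathbf U}_k$ into $\mathbf P$
and $\hat{\mathbf U}_k-\mathbf P$. For the first part, condition on the later
increments of $Y$ and use the first bound in \eqref{eq:local}. For the second
part, use the Cauchy--Schwarz inequality and the second bound. This gives
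\[
\bigl|\tE[\hat{\mathbf U}_kd_{k+1}(x)\,\mathbf D_ku_{k+1}(x)]\bigr|
\le C\delta^{9/2}r_{k+1}\le C\delta r_{k+1}^2+C\delta^8 .
\]
Thus $r_k^2\le(1+C\delta)r_{k+1}^2+C\delta^8$. There are at most $1/\delta$
blocks and the terminal error is zero, so $r_0^2\le C\delta^7$. Integrating
against $\pi_0$ proves the first claim.

For $y\in\cB_R$ we have $\omega\le(1+2R)\delta^{-1/2}$. Hence
$\|\mathbf D_kg\|_0\le C_R\delta^2\|g\|_{16}$, by Lemma~\ref{lem:block}. Put
$m_k=\pi_0(\hat{\mathbf U}_0\cdots\hat{\mathbf U}_{k-1}\one)$. Then
\[
m_k=\pi_0(\mathbf U_0\cdots\mathbf U_{k-1}\one)+\sum_{i<k}
\pi_0(\hat{\mathbf U}_0\cdots\hat{\mathbf U}_{i-1}\mathbf D_i
\mathbf U_{i+1}\cdots\mathbf U_{k-1}\one).
\]
Positivity and Lemma~\ref{lem:apriori} give
$m_k\le C_R+C_R\delta^2\sum_{i<k}m_i$. The discrete Gronwall lemma proves the
second claim.
\end{proof}

\subsection{Sampling the discretisation}\label{sec:sampling}

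We can now prove the upper bounds, which we restate in terms of the number of
steps.

\begin{theorem}\label{thm:upper}
Assume \textup{(A1)}. There are constants $C,C_0$, depending only on the model,
and for each $R>0$ there are $\lambda_R$ and $n_R$, such that the following
hold for all multiples $n\ge n_R$ of $8K$.
\begin{enumerate}[label=\roman*)]
\item There is a $Cn^{-7/2}$-accurate and $(R,2C_0\sqrt n)$-robust particle
approximation of size $n^{16d_X+8}$.
\item There is a $Cn^{-7/2}$-accurate and $(R,\lambda_R)$-robust particle
approximation of size $\lceil\exp(5C_0R\sqrt n)\rceil$, with
$\sup_{\cB_R}\hat G_\one\le\lambda_R$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a bounded finite-dimensional family.}
Since $\varrho\le3/2$, the sum of the $\Lambda_j$ over a block has bounded
conditional eighth moment given the past. By Burkholder's inequality, the sum of
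the conditionally centred block sums has eighth moment at most $Cn^4$. For a
suitable $C_1$, the event
\[
\mathcal G=\Bigl\{\sum_{j<n}\Lambda_j\le C_1n,\ |\hat X_0|\le n^4\Bigr\}
\]
therefore has $\bar P(\mathcal G^c)\le Cn^{-4}$. By \eqref{eq:eta}, on
$\mathcal G$ and for large $n$ we have $\TV(\eta)\le C\sqrt n$,
$\|\mu\|\le C_0\sqrt n$ and $|\hat X_n|\le2n^4$.

Let $y^\flat$ be the linear interpolation of $y$ on the grid of mesh $n^{-8}$,
and put $\mu^\flat(y)=\mu(y^\flat)$. Then $\|\mu^\flat\|\le\|\mu\|$. The
integrand $\eta^\flat$ of $\mu^\flat$ is the average of $\eta$ on each cell, so
on $\mathcal G$
\[
\int_0^1|\eta-\eta^\flat|^2ds\le n^{-8}\TV(\eta)^2\le Cn^{-7}.
\]
Because $\kappa$, $\eta$ and $\eta^\flat$ are bounded, the weights
$e^{\kappa+\mu(Y)}$ and $e^{\kappa+\mu^\flat(Y)}$ have $L^2$-norm at most $C$
for every realisation of the chain. On $\mathcal G$ their difference has
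$L^2$-norm at most $Cn^{-7/2}$. Define
\[
G^\flat_\varphi(y)=\bE\bigl[\varphi(\hat X_n)e^{\kappa+\mu^\flat(y)}
\bigm|\mathcal G\bigr].
\]
By Lemma~\ref{lem:global}, for large $n$,
\[
\|G^\flat_\varphi(Y)-\rho(\varphi)\|_{L^2}\le Cn^{-7/2}\|\varphi\|_{16},\qquad
\sup_{\cB_{2R}}G^\flat_\one\le2M_{2R}.
\]

\emph{Step 2: accuracy.}
Draw $N$ independent copies $(x_i,\kappa_i,\mu_i)$ of
$(\hat X_n,\kappa,\mu^\flat)$ conditioned on $\mathcal G$. Define $\hat G$ by
\eqref{eq:particles} with $w_i=e^{\kappa_i}/N$. Partition $\{|x|\le2n^4\}$ into
at most $Cn^{8d_X}$ Borel sets $S$ of diameter at most $n^{-4}$. Approximating
$\varphi$ by a constant on each of them, we find, for all $\varphi$ at once,
\[
\|\hat G_\varphi(Y)-G^\flat_\varphi(Y)\|_{L^2}\le\|\varphi\|_1\Bigl(Cn^{-4}
+\sum_S\|\hat G_{\one_S}(Y)-G^\flat_{\one_S}(Y)\|_{L^2}\Bigr).
\]
By independence, each term of the sum has mean at most $CN^{-1/2}$ over the
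sample. If $N\ge n^{16d_X+8}$, then $\hat G$ is $Cn^{-7/2}$-accurate with
probability at least $3/4$. Moving the $x_i$ by at most $n^{-4}$ makes them
distinct. This costs $Cn^{-4}$ in accuracy and does not affect the weights.

The derivative of the normalised weights in a direction $z\in\cB_1$ satisfies
\begin{equation}\label{eq:dp}
\sum_i|\partial_zp_i(y)|\le2\sum_ip_i(y)\,|\mu_i(z)|.
\end{equation}
The right-hand side is at most $2C_0\sqrt n$, which proves i).

\emph{Step 3: robustness.}
Let $N=\lceil\exp(5C_0R\sqrt n)\rceil$, which exceeds $n^{16d_X+8}$ for large
$n$. The set $\{y^\flat:y\in\cB_{2R}\}$ is a ball in a space of dimension
$d_Yn^8$. It has a $(C_0\sqrt n)^{-1}$-net with at most
$(1+4C_0R\sqrt n)^{d_Yn^8}$ points. At each of them, $\hat G_\one$ is an average
of $N$ independent variables with values in $[0,Ce^{2C_0R\sqrt n}]$ and mean at
most $2M_{2R}$. By Hoeffding's inequality, it exceeds $2M_{2R}+1$ with
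probability at most $\exp(-ce^{C_0R\sqrt n})$.

For large $n$, there is therefore a sample which is accurate as in Step~2 and
satisfies $\hat G_\one\le2M_{2R}+1$ on the whole net. Passing from
$y\in\cB_{2R}$ to a point of the net nearest to $y^\flat$ changes each
$\mu_i(y)$ by at most one. Hence
\[
\sup_{\cB_{2R}}\hat G_\one\le M:=e\,(2M_{2R}+1).
\]
Since $\kappa$ is bounded, $\hat G_\one(0)\ge c$. The Cauchy--Schwarz inequality
then gives $\hat G_\one(y)\ge\hat G_\one(0)^2/\hat G_\one(-y)\ge c/M$ on
$\cB_R$. Finally, insert $|u|\le(e^{Ru}+e^{-Ru})/R$ into \eqref{eq:dp}. For
$y\in\cB_R$ and $z\in\cB_1$ we obtain
\[
\sum_i|\partial_zp_i(y)|\le\frac2R\,
\frac{\hat G_\one(y+Rz)+\hat G_\one(y-Rz)}{\hat G_\one(y)}\le\frac{CM^2}R .
\]
As $\cB_R$ is convex, ii) holds with $\lambda_R=\max\{M,CM^2/R\}$.
\end{proof}

Given a small $\eps$, let $n$ be the least multiple of $8K$ with
$Cn^{-7/2}\le\eps$. Then $\sqrt n\le C'\eps^{-1/7}$, where $C'$ depends only on
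the model. Part ii) gives the upper bounds of Theorem~\ref{thm:main}. Since
$\frac27(16d_X+8)<5d_X+3$, part i) gives the remaining assertions of
Corollary~\ref{cor:poly}.

\end{document}
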